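# Influence Functions and Asymptotic Normality for the Risk of Support Vector Machines with Non-Smooth Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limit theorems for support vector machines (SVMs) in infinite dimensional spaces usually require a smooth loss, which excludes the hinge, pinball and ε-insensitive losses. We show that the test risk, the training risk and the squared norm of such SVMs have bounded linear influence functions for Lebesgue almost every regularization parameter. They are asymptotically normal, and the bootstrap is consistent for them. For classification with the hinge loss and a Gaussian kernel, the only assumption is that the input has a locally bounded density. Nothing is assumed about the unknown solution, and the theorem covers cases in which the fitted function itself has no influence function. The influence functions are given by the derivative of the loss along the regularization path, so standard errors can be computed from two fits. We also show that the result fails if the Gaussian kernel is replaced by a suitable $C^\infty$ kernel.

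**Keywords:** asymptotic normality, bootstrap, Bouligand influence function, regularization path, support vector machines

## 1. Introduction

Let $Z=(X,Y)$ have an unknown distribution P on $\mathcal X\times\mathcal Y$, where $\mathcal X\subset\mathbb R^d$ is a Borel set and $\mathcal Y\subset\mathbb R$ is closed. We want to predict $Y$ from $X$, using $n$ independent observations with empirical distribution $\mathrm D_n$. Throughout, the loss $L(y,t)$ is measurable, convex in $t$, and Lipschitz in $t$ with a constant $|L|_1$ that does not depend on $y$. To avoid moment conditions we define the risk through the shifted loss $L^\star(y,t):=L(y,t)-L(y,0)$, that is, $\mathcal R_{\mathrm P}(f):=\mathbb E_{\mathrm P}L^\star(Y,f(X))$.

Let $\mathcal H$ be the separable reproducing kernel Hilbert space of a bounded measurable kernel $k$. Write $\Phi(x):=k(\cdot,x)$ and $\kappa:=\sup_x\|\Phi(x)\|$. The support vector machine with regularization parameter $\lambda>0$ is

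$$f_{\mathrm P,\lambda}:=\arg\min_{f\in\mathcal H}\ \mathcal R_{\mathrm P}(f)+\lambda\|f\|^2 .$$

The standard losses are the hinge loss $(1-yt)_+$ for $y=\pm1$, the pinball loss $(t-y)_+-\tau(t-y)$ with $0<\tau<1$, and the ε-insensitive loss $(|y-t|-\varepsilon_0)_+$ with $\varepsilon_0>0$. All three have kinks.

Robust statistics measures the sensitivity of a functional $T$ by its influence function (Hampel, 1974). The Bouligand influence function of Christmann and Van Messem (2008) in the direction of a distribution Q is given by

$$\mathrm{BIF}(\mathrm Q;T,\mathrm P)=\lim_{\varepsilon\downarrow0}\frac{T((1-\varepsilon)\mathrm P+\varepsilon\mathrm Q)-T(\mathrm P)}{\varepsilon}.$$

If this limit is linear in Q, one hopes that it also describes the sampling error $T(\mathrm D_n)-T(\mathrm P)$.

For twice continuously differentiable losses this program is complete. Christmann and Steinwart (2007) derived the influence function of the SVM, Hable (2012) proved asymptotic normality, and Christmann and Hable (2013) treated the bootstrap. For the hinge loss, Koo et al. (2008) and Jiang et al. (2008) obtained limit theorems in finite dimensional models under regularity conditions on P. The normal limit theory of convex M-estimators assumes that the risk is twice differentiable at the unknown minimizer; see Brunel (2025) for a recent account. Another common approach is to smooth the loss, as in Zhou et al. (2026).

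Christmann and Van Messem (2008) addressed kinks in infinite dimensions directly, and asked whether their assumptions on P and Q can be removed. Their condition (11) bounds the conditional probability of an interval of length $a$ by $ca^{1+\xi}$. Subdividing the interval shows that this probability is then zero. So the condition leaves out the usual situation, in which there are data near the kinks.

We treat that situation for three basic summaries of a fitted SVM: its test risk, its training risk, and its squared norm, which determines the margin. Our main theorem gives their complete first order theory for almost every $\lambda$. Its assumptions do not mention $f_{\mathrm P,\lambda}$, and they do not imply that the risk has a second derivative there. The proof shows that the curvature of the risk is well defined at inputs where the prediction moves with $\lambda$, and that the remaining inputs do not affect these three quantities to first order.

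Section 2 states the theorem. Section 3 applies it to the usual losses and gives a counterexample. Section 4 is a discussion, and the Appendix contains the proofs.

## 2. Main Result

Fix P and write $f_\lambda:=f_{\mathrm P,\lambda}$. For a distribution P′ put

$$T_1(\mathrm P'):=\|f_{\mathrm P',\lambda}\|^2,\qquad T_2(\mathrm P'):=\mathcal R_{\mathrm P}(f_{\mathrm P',\lambda}),\qquad T_3(\mathrm P'):=\mathcal R_{\mathrm P'}(f_{\mathrm P',\lambda}).$$

Thus $T_2(\mathrm D_n)$ is the test risk and $T_3(\mathrm D_n)$ is the training risk. The path $\lambda\mapsto f_\lambda$ is locally Lipschitz and has a derivative $\dot f_\lambda\in\mathcal H$ for almost every $\lambda$. For such $\lambda$ define

$$\chi_\lambda(x,y):=\frac{\partial}{\partial\lambda}L(y,f_\lambda(x)).$$

This derivative exists exactly if $\dot f_\lambda(x)=0$ or $L(y,\cdot)$ is differentiable at $f_\lambda(x)$. Put

$$\psi_1:=\chi_\lambda,\qquad \psi_2:=-\lambda\chi_\lambda,\qquad \psi_3(x,y):=L^\star(y,f_\lambda(x))-\lambda\chi_\lambda(x,y).$$

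We write $T=(T_1,T_2,T_3)$, $\psi=(\psi_1,\psi_2,\psi_3)$, and $\mathrm Q\psi$ for $\int\psi\,d\mathrm Q$.

**Definition 1** *A loss is **piecewise smooth** if*
$$L(y,t)=L_0(y,t)+\sum_{j=1}^Jc_j(t-y-\theta_j)_+ ,$$
*where $c_j>0$, the numbers $\theta_j$ are distinct, and $L_0(y,\cdot)$ is convex with a derivative that is Lipschitz uniformly in $y$.*

*A finite measure on $\mathcal X\times\mathcal Y$ is **tame** if it is bounded above by a constant times a finite sum of images of Lebesgue measure on cubes $[0,1]^p$. The maps must take values in $\mathcal X\times\mathbb R$ and be real analytic on a neighborhood of the cube.*

The three standard losses are piecewise smooth. Tame measures include point masses, bounded densities with compact support, bounded densities on compact analytic submanifolds, and finite mixtures of these. The densities need only be measurable.

**Theorem 2** *Assume one of the following.*

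- **(A)** *The conditional risk $t\mapsto\mathbb E[L^\star(Y,t)\mid X=x]$ has a derivative with Lipschitz constant $\Lambda(x)$, where $\mathbb E\Lambda(X)<\infty$.*
- **(B)** *$L$ is piecewise smooth, $\mathcal X$ is open, all functions in $\mathcal H$ are real analytic, and P is tame.*
- **(C)** *$L$ is the hinge loss, $k$ is a Gaussian kernel on $\mathbb R^d$, and $X$ has a locally bounded Lebesgue density.*

*Then, for all $\lambda>0$ outside a Lebesgue null set, $\chi_\lambda$ is defined P-almost everywhere, $|\chi_\lambda|\le|L|_1^2\kappa^2/(2\lambda^2)$, and the following statements hold.*

1. *For every Q such that $\chi_\lambda$ is defined Q-almost everywhere,*
$$\mathrm{BIF}(\mathrm Q;T,\mathrm P)=\mathrm Q\psi-\mathrm P\psi .$$
*Any given Q has this property for almost every $\lambda$.*

2. *We have $T(\mathrm D_n)-T(\mathrm P)=\mathrm D_n\psi-\mathrm P\psi+o_P(n^{-1/2})$. Hence $\sqrt n\,(T(\mathrm D_n)-T(\mathrm P))$ converges in law to $\mathcal N(0,\Sigma)$, where $\Sigma:=\mathrm{Cov}_{\mathrm P}(\psi)$.*

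3. *Let $\mathrm D_n^*$ be the empirical distribution of $n$ independent draws from $\mathrm D_n$. The conditional law of $\sqrt n\,(T(\mathrm D_n^*)-T(\mathrm D_n))$ converges weakly to $\mathcal N(0,\Sigma)$ in probability.*

4. *Let $s_n\downarrow0$ and $\sqrt n\,s_n\to\infty$. In $\psi$, replace $f_\lambda$ by $f_{\mathrm D_n,\lambda}$ and $\chi_\lambda$ by*
$$\hat\chi(x,y):=\frac{L(y,f_{\mathrm D_n,\lambda+s_n}(x))-L(y,f_{\mathrm D_n,\lambda}(x))}{s_n}.$$
*The sample covariance matrix of the resulting function converges to $\Sigma$ in probability.*

**Remark 3** The formula has a simple heuristic explanation. Let $V(\lambda,\varepsilon)$ be the minimal regularized risk under $(1-\varepsilon)\mathrm P+\varepsilon\mathrm Q$. Then $\partial_\lambda V=T_1$, and $\partial_\varepsilon V=\mathcal R_{\mathrm Q}(f_\lambda)-\mathcal R_{\mathrm P}(f_\lambda)$ at $\varepsilon=0$. Part 1 says that the two mixed derivatives agree. For smooth problems this is the classical reciprocity relation of comparative statics (Samuelson, 1947). Theorems on almost everywhere differentiability of $V$ do not give it here, because the line $\varepsilon=0$ is a null set. Theorem 7 shows that it can fail for almost every $\lambda$ in an interval.

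**Remark 4** The theorem does not extend to the fitted function, and the null set is needed. Take the pinball loss, $X$ uniform on $\{1,2\}$, and $k(x,x')=\mathbf 1_{\{x=x'\}}$. Let the conditional distribution functions $F_1,F_2$ have bounded densities, so that (A) holds. Then $f_\lambda(x)$ solves $F_x(t)-\tau+4\lambda t=0$.

If $F_2(0)=\tau$ and $F_2$ has no right derivative at $0$, then for no $\lambda$ does the prediction at $x=2$ have an influence function in the direction $\delta_{(2,1)}$. If the density of $F_1$ jumps at $f_\lambda(1)\neq0$, then the influence function of $T_1$ is not linear for that $\lambda$.

## 3. Examples

We begin with the classical soft margin classifier.

**Corollary 5** *Let $L$ be the hinge loss and $k$ a Gaussian kernel on $\mathbb R^d$. Suppose that $X$ has a locally bounded density, or that P is tame. Then Theorem 2 applies. In particular, for almost every $\lambda$,*
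$$\sqrt n\,\big(\mathcal R_{\mathrm P}(f_{\mathrm D_n,\lambda})-\mathcal R_{\mathrm P}(f_\lambda)\big)\ \xrightarrow{d}\ \mathcal N\Big(0,\ \lambda^2\,\mathrm{Var}\big(Y\dot f_\lambda(X)\mathbf 1_{\{Yf_\lambda(X)<1\}}\big)\Big).$$

The conditional class probabilities are arbitrary here, and the margin surfaces $\{f_\lambda=\pm1\}$ may have singularities.

**Corollary 6** *Theorem 2 applies in each of the following regression settings.*

1. *Huber's loss or the logistic loss, any bounded kernel, and any P.*
2. *The pinball or ε-insensitive loss, any bounded kernel, and a conditional density with $\mathbb E\sup_yp(y\mid X)<\infty$.*
3. *The pinball or ε-insensitive loss, a Gaussian kernel on $\mathbb R^d$, and any tame P.*

The third case allows responses with finitely many values, for which there is no conditional density. In the first case P is unrestricted, and one may ask whether the same is possible for losses with kinks. It is not.

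**Theorem 7** *Let $L$ be the hinge, pinball or ε-insensitive loss, and let $I\subset(0,\infty)$ be a compact interval. There are a bounded $C^\infty$ kernel on $\mathbb R$, a distribution P under which $X$ has a bounded density on $[0,1]$, and a distribution Q, such that for $i=1,2$:*

1. *$\mathrm{BIF}(\mathrm Q;T_i,\mathrm P)$ fails to exist for almost every $\lambda\in I$.*
2. *For every $\lambda\in I$, no subsequence of $\sqrt n\,(T_i(\mathrm D_n)-T_i(\mathrm P))$ converges to a normal law, degenerate or not.*

For the hinge loss this P is tame. Hence analyticity cannot be weakened to infinite differentiability in (B) or (C).

## 4. Discussion

Theorem 2 gives influence functions, normal limits and standard errors for the risks and the norm of SVMs with the standard non-smooth losses. No Hessian has to be inverted and no density has to be estimated. For the test risk and the norm, Corollary 6 and Theorem 7 also settle the almost-every-$\lambda$ form of the question of Christmann and Van Messem (2008). Over all bounded kernels, the assumptions on P and Q can be dropped for the Huber and logistic losses. They cannot be dropped for the pinball and ε-insensitive losses.

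The results concern a fixed $\lambda$ and the loss used for training. They do not cover $\lambda_n\to0$, a data dependent $\lambda$, or the misclassification rate. We also leave open whether Theorem 2 holds for the Gaussian kernel and completely arbitrary P.

## Appendix A. Proofs

### A.1 Proofs for the Results in Section 2

We use the following known facts.

- **(F1)** There is a measurable $g$ with $g(x,y)\in\partial L(y,\cdot)(f_\lambda(x))$ for all $(x,y)$ and $\mathrm P(g\Phi)=-2\lambda f_\lambda$ (Christmann et al., 2009).
- **(F2)** A locally Lipschitz curve in a Hilbert space is differentiable almost everywhere. If $c$ is a locally Lipschitz real function and $N$ is a null set, then $c'=0$ almost everywhere on $c^{-1}(N)$ (Serrin and Varberg, 1969).
- **(F3)** An arbitrary real function has a finite derivative at almost every point where both lower Dini derivatives exceed $-\infty$. This is part of the Denjoy–Young–Saks theorem (Saks, 1937, Ch. IX).
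- **(F4)** Every point in the closure of a semianalytic set is the starting point of an analytic arc that lies in the set at positive times. If $G$ is analytic and $G(a)=0$, then $|\nabla G|\ge c|G|^\vartheta$ near $a$, for some $c>0$ and $\vartheta\in(0,1)$ (Łojasiewicz, 1965).
- **(F5)** Let $\varphi_z(0)=0$, and let $\varphi_z$ be $\omega(z)$-Lipschitz on $[-M\kappa,M\kappa]$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Thm. 4.12) give
$$\mathbb E\sup_{\|h\|\le M}\big|\sqrt n\,(\mathrm D_n-\mathrm P)\varphi_z(h(x))\big|\le4M\kappa\,(\mathrm P\omega^2)^{1/2}.$$

Since $-2\lambda f_\lambda\in\partial\mathcal R_{\mathrm P}(f_\lambda)$, monotonicity of the subdifferential gives $\mu\|f_\mu-f_\lambda\|\le|\mu-\lambda|\,\|f_\lambda\|$. So the path is differentiable on a set $\mathcal D$ of full measure, and
$$\|\dot f_\lambda\|\le\|f_\lambda\|/\lambda\le|L|_1\kappa/(2\lambda^2).$$
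This proves the bound on $\chi_\lambda$.

For fixed $(x,y)$, the function $L(y,\cdot)$ has countably many kinks. The curve $f_\lambda(x)$ meets each of them with nonzero speed only at isolated values of $\lambda$. By Fubini's theorem, for any Q and almost every $\lambda$, $\chi_\lambda$ is defined Q-almost everywhere. We remove from $\mathcal D$ the null set on which this fails for P.

#### A.1.1 Rescaling

Fix any $\lambda>0$, write $f=f_\lambda$, and take $g$ from (F1). For $r>0$ and a function $0\le\zeta\le1$ on $\mathcal X$, define

$$B_z(s):=L(y,f(x)+s)-L(y,f(x))-g(z)s,\qquad q_r[\zeta](h):=r^{-2}\,\mathbb E\,\zeta(X)B_Z(rh(X)).$$

The function $B_z$ is convex and nonnegative, with $B_z(0)=0$. We write $B(rh)$ for $z\mapsto B_z(rh(x))$ and put $q_r:=q_r[1]$. This is the second order difference quotient of $\mathcal R_{\mathrm P}$, as in Rockafellar (1990).

Given a distribution P′, put $\Delta:=(\mathrm P'-\mathrm P)/r$ and $v:=\Delta(g\Phi)$. Then $h':=(f_{\mathrm P',\lambda}-f)/r$ minimizes

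$$J(h):=r^{-2}\,\mathrm P'B(rh)+\langle v,h\rangle+\lambda\|h\|^2 .$$

Let $\beta(M):=\sup_{\|h\|\le M}|r^{-1}\Delta B(rh)|$. From $J(h')\le J(0)=0$ we get

$$\|h'\|\le\|v\|/\lambda,\qquad q_r(h')\le\|v\|^2/(4\lambda)+\beta(\|v\|/\lambda).\tag{1}$$

Direct expansion gives

$$\begin{aligned}
T_1(\mathrm P')-T_1(\mathrm P)&=2r\langle f,h'\rangle+r^2\|h'\|^2,\\
T_2(\mathrm P')-T_2(\mathrm P)&=-2\lambda r\langle f,h'\rangle+r^2q_r(h'),\\
T_3(\mathrm P')-T_2(\mathrm P')&=\mathcal R_{\mathrm P'}(f)-\mathcal R_{\mathrm P}(f)+r^2\big(\langle v,h'\rangle+r^{-1}\Delta B(rh')\big).
\end{aligned}\tag{2}$$

It remains to find $\langle f,h'\rangle$ to first order.

#### A.1.2 Reciprocity at Regular Parameters

For $\lambda\in\mathcal D$ write $\dot f=\dot f_\lambda$, $U:=\{\dot f\ne0\}$ and $\zeta_\delta:=\min\{1,(|\dot f|/\delta-1)_+\}$. As $\delta\downarrow0$, $\zeta_\delta$ increases to $\mathbf 1_U$. We call $\lambda$ *regular* if there is a measure $\nu$ on $U$ with the following two properties.

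- **(R1)** For each $\delta>0$ we have $\int\zeta_\delta\,d\nu<\infty$, and $q_{r_n}[\zeta_\delta](h_n)\to\frac12\int\zeta_\delta h^2d\nu$ whenever $r_n\to0$ and $h_n\to h$ weakly.
- **(R2)** For each $\sigma\in\mathbb R$, $\ \lim_{\delta\downarrow0}\limsup_{r\downarrow0}q_r[1-\zeta_\delta](\sigma\dot f)=0$.

They imply $\int\dot f^2d\nu<\infty$, because $\zeta_{\delta'}-\zeta_\delta\le1-\zeta_\delta$ for $\delta'<\delta$. Define $\beta_U(M)$ like $\beta(M)$, with $\mathbf 1_UB$ in place of $B$.

**Proposition 8** *Let $\lambda$ be regular, $K>0$ and $M:=K/\lambda+\|\dot f\|$. Consider distributions $\mathrm P_n$ and numbers $r_n\to0$ for which $\|v_n\|\le K$, $\beta_n(M)\le K$ and $\beta_{U,n}(M)\to0$. Then*
$$T(\mathrm P_n)-T(\mathrm P)=(\mathrm P_n-\mathrm P)\psi+o(r_n),$$
*where $\chi_\lambda$ is extended to all points as $g\dot f$.*

**Proof** Let $h_n$ be the rescaled minimizers. By (1), $\|h_n\|$ is bounded and $q_{r_n}(h_n)\le K'$ for some $K'$. By (2) it suffices to show that $2\langle f,h_n\rangle-\langle v_n,\dot f\rangle\to0$. We may pass to a subsequence on which $h_n\to h$ and $v_n\to v$ weakly. By (R1), $\int h^2d\nu\le2K'$.

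*Step 1: shifting along the path.* For $0<\eta<1$ and $\sigma\in\mathbb R$ put $\tilde h_n:=(1-\eta)h_n+\sigma\dot f$. Convexity gives
$$B(r_n\tilde h_n)\le B(r_nh_n)+\eta B(r_n\sigma\dot f/\eta).$$
Split $\mathbf 1_U=\zeta_\delta+(\mathbf 1_U-\zeta_\delta)$. Apply (R1) to the first part, and the last inequality with (R2) to the second. Letting $\delta\downarrow0$ yields

$$\limsup_n\Big(q_{r_n}[\mathbf 1_U](\tilde h_n)-q_{r_n}[\mathbf 1_U](h_n)\Big)\le(1-\eta)\sigma\int h\dot f\,d\nu+\frac{\sigma^2}2\int\dot f^2d\nu .\tag{3}$$

Outside $U$ we have $B(r_n\tilde h_n)\le B(r_nh_n)$ pointwise.

*Step 2: optimality of the path.* Put $\lambda_n:=\lambda+\sigma r_n$ and $k_n:=(f_{\lambda_n}-f)/r_n$, so that $k_n\to\sigma\dot f$ in norm. The vector $-2(\lambda_nf_{\lambda_n}-\lambda f)/r_n$ is a subgradient of $q_{r_n}$ at $k_n$. It converges in norm to $\sigma e$, where $e:=-2f-2\lambda\dot f$. Take $\eta=1/2$. The subgradient inequality and (R1) give
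$$\liminf_nq_{r_n}(\tilde h_n)\ge\frac{\sigma^2}2\int\dot f^2d\nu+\frac\sigma2\langle e,h\rangle .$$
Comparison with Step 1 shows that $\frac\sigma2\big(\langle e,h\rangle-\int h\dot f\,d\nu\big)\le K'$ for every real $\sigma$. Therefore

$$\int h\dot f\,d\nu=-2\langle f,h\rangle-2\lambda\langle\dot f,h\rangle.\tag{4}$$

*Step 3: optimality of $h_n$.* Let $|\sigma|\le1$, so that $\|\tilde h_n\|\le M$. The part of the loss outside $U$ does not increase when $h_n$ is replaced by $\tilde h_n$. Hence
$$\begin{aligned}0\le J_n(\tilde h_n)-J_n(h_n)\le{}&q_{r_n}[\mathbf 1_U](\tilde h_n)-q_{r_n}[\mathbf 1_U](h_n)+2\beta_{U,n}(M)\\&+\langle v_n,\sigma\dot f-\eta h_n\rangle+2\lambda(1-\eta)\sigma\langle h_n,\dot f\rangle+\lambda\sigma^2\|\dot f\|^2 .\end{aligned}$$
Let $n\to\infty$ using (3), and then let $\eta\downarrow0$. Divide by $|\sigma|$ and let $\sigma\to0$ from each side. We obtain
$$\int h\dot f\,d\nu+\langle v,\dot f\rangle+2\lambda\langle h,\dot f\rangle=0 .$$
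Together with (4), this gives $2\langle f,h\rangle=\langle v,\dot f\rangle$. ∎

#### A.1.3 Almost Every Parameter Is Regular

**Lemma 9** *Under (A), almost every $\lambda$ is regular.*

**Proof** Let $\bar L(x,t)$ be the conditional risk. The conditional mean of $g$ is a subgradient of $\bar L(x,\cdot)$ at $f(x)$, so it equals $\bar L'(x,f(x))$. Thus
$$\mathbb E[B_Z(s)\mid X=x]=\bar L(x,f(x)+s)-\bar L(x,f(x))-\bar L'(x,f(x))s\le\Lambda(x)s^2/2 .$$
This gives (R2), because $|\dot f|\le2\delta$ wherever $\zeta_\delta<1$.

For each $x$, $\bar L''(x,\cdot)$ exists outside a null set. By (F2) and Fubini's theorem, for almost every $\lambda$, $\bar L''(x,f_\lambda(x))$ exists for $\mathrm P_X$-almost all $x\in U$. Weak convergence in $\mathcal H$ implies bounded pointwise convergence. Dominated convergence now gives (R1) with $d\nu=\bar L''(x,f(x))\,d\mathrm P_X$. ∎

Now assume (B) or (C). Both $g$ and $B$ split according to the decomposition in Definition 1, and (R1) and (R2) are preserved under sums. The proof of Lemma 9 handles $L_0$. So it suffices to treat one summand $(t-y-\theta)_+$.

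Put $u:=y+\theta-f(x)$. For $u\ne0$, this summand has $B_z(s)=b(s,u)$, where $b(s,u):=|s-u|$ if $u$ lies between $0$ and $s$, and $b(s,u):=0$ otherwise. For all $u$,

$$B_z(s)\le|s|\,\mathbf 1_{\{|u|<|s|\}}.\tag{5}$$

Let $\mathcal X_0$ be the compact support of $\mathrm P_X$ in case (B), and $\mathbb R^d$ in case (C). In case (C) the functions in $\mathcal H$ are analytic and vanish at infinity. So in both cases the restriction of $\zeta_\delta$ to $\mathcal X_0$ has compact support in $U$. By the closed graph theorem, $\mathcal H$ embeds continuously in $C^\infty(\mathcal X)$. In particular, weak convergence in $\mathcal H$ implies locally uniform convergence.

**Lemma 10** *For almost every $\lambda$, the summand $(t-y-\theta)_+$ satisfies (R1).*

**Proof** Choose a countable family $\mathcal W$ of nonnegative functions in $C_c(\mathcal X_0)$ with the following property. For every open $O\subset\mathcal X_0$, each nonnegative function in $C_c(O)$ is a uniform limit of members of $\mathcal W$ supported in one compact subset of $O$. For $w\in\mathcal W$ put
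$$F_w(\mu):=\mathbb E\,w(X)\mathbf 1_{\{Y+\theta\le f_\mu(X)\}}.$$
If $\lambda\in\mathcal D$ and $\dot f_\lambda>0$ on the support of $w$, both lower Dini derivatives of $F_w$ at $\lambda$ are nonnegative. By (F3), $F_w$ has a finite derivative at almost every such $\lambda$. The same holds if $\dot f_\lambda<0$ on the support, by considering $-F_w$. Fix $\lambda$ outside these countably many null sets.

Let $\dot f>0$ on the support of $w$, and let $s\in\mathbb R$ and $\eta>0$. For small $r$ we have, on that support,
$$f_{\lambda+(s-\eta)r}\le f+rs\dot f\le f_{\lambda+(s+\eta)r}.$$
It follows that, for $s_1<s_2$,
$$r^{-1}\,\mathbb E\,w(X)\mathbf 1_{\{s_1<u/(r\dot f(X))\le s_2\}}\ \longrightarrow\ (s_2-s_1)\,|F_w'(\lambda)| .$$
The same argument gives this limit when $\dot f<0$ on the support.

Let $m_r$ be $r^{-1}$ times the image of P, restricted to $\{X\in U\}$, under $z\mapsto(x,u/(r\dot f(x)))$. By the choice of $\mathcal W$, the measures $m_r$ converge vaguely on $(U\cap\mathcal X_0)\times\mathbb R$ to $\nu'\otimes\mathrm{Leb}$, for some Radon measure $\nu'$.

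Since $\mathrm P(u=0,\ X\in U)=0$, we have
$$q_r[\zeta_\delta](h)=\int\zeta_\delta(x)\,b(h(x),s\dot f(x))\,dm_r(x,s).$$
The integrand is bounded, compactly supported, and continuous off $\{s=0\}$. Its integral in $s$ is $\zeta_\delta h^2/(2|\dot f|)$. Replacing $h$ by $h_n$ changes it by at most $\zeta_\delta|h_n-h|$, and only on a fixed compact set. This proves (R1) with $d\nu=d\nu'/|\dot f|$. ∎

Analyticity enters through the next lemma. Its inequality (6) is a version, for a parameter dependence that is merely differentiable at a point, of the idealistic Bertini theorem of Teissier (1977).

**Lemma 11** *Let $u_\mu$, $\mu>0$, be real analytic functions on an open set $\Omega\supset[0,1]^p$. Suppose that $\mu\mapsto u_\mu$ is differentiable in $C^\infty(\Omega)$ at every $\lambda\in\mathcal D$. Then, for all but countably many $\lambda\in\mathcal D$,*
$$\mathrm{Leb}\{\xi\in[0,1]^p:|u_\lambda(\xi)|<r|\dot u_\lambda(\xi)|\}=O(r)\qquad(r\downarrow0).$$

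**Proof** We first show that, with countably many exceptions, there is a constant $C_\lambda$ such that

$$|\dot u_\lambda|\le C_\lambda(|u_\lambda|+|\nabla u_\lambda|)\quad\text{on }[0,1]^p.\tag{6}$$

Suppose that (6) fails. Then the semianalytic set
$$\{(\xi,\eta):\eta>0,\ \eta^2\dot u_\lambda^2>u_\lambda^2+|\nabla u_\lambda|^2\}$$
has a point $(\xi_0,0)$ in its closure. By (F4) there is an analytic arc $\xi(s)$ along which $\dot u_\lambda$ has a finite order $m\ge0$, while $u_\lambda$ and $\nabla u_\lambda$ are $O(s^{m+1})$.

For $a=(a_0,\dots,a_m)\in\Omega\times\mathbb R^{pm}$, let $G_\mu(a)$ be the coefficient of $s^m$ in $u_\mu(a_0+a_1s+\dots+a_ms^m)$. This is an analytic function of $a$. Its gradient in $a_j$ is the coefficient of $s^{m-j}$ in $\nabla u_\mu$ along the same curve. At the Taylor coefficients of the arc we therefore have
$$G_\lambda=0,\qquad\nabla G_\lambda=0,\qquad\dot G_\lambda\ne0 .$$
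Hence, for some closed ball $K$ with rational center and radius, $\lambda$ belongs to
$$S(m,K):=\{\mu\in\mathcal D:\ \dot G_\mu\text{ has no zero in }K,\text{ and }G_\mu,\nabla G_\mu\text{ have a common zero in }K\}.$$

Every point of $S(m,K)$ is isolated. Otherwise take $\mu_n\to\mu$ in this set with $\mu_n\ne\mu$, and corresponding common zeros $a^{(n)}\to a$. Then $G_\mu(a)=0$, $|G_\mu(a^{(n)})|\ge c|\mu_n-\mu|$, and $|\nabla G_\mu(a^{(n)})|=O(|\mu_n-\mu|)$. This contradicts the gradient inequality in (F4). So each $S(m,K)$ is countable, and (6) follows.

By (6), for small $r$ the set in the lemma lies in $\{|u_\lambda|<2C_\lambda r|\nabla u_\lambda|\}$. By compactness it suffices to bound the measure of this set near each point of the cube. It is empty near a point where $u_\lambda$ vanishes identically. At any other point, choose linear coordinates such that $u_\lambda$ does not vanish identically on any axis. The Weierstrass preparation theorem gives, locally and for each $j$,
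$$|\partial_ju_\lambda/u_\lambda|\le C+\sum_{l=1}^{N}|\xi_j-z_l|^{-1}.$$
Here $N$ is fixed and the complex roots $z_l$ depend only on the other coordinates. On each line in direction $j$, the right side exceeds $c/r$ on a set of length $O(r)$. Fubini's theorem finishes the proof. ∎

In case (B), apply Lemma 11 to $y+\theta-f_\mu(x)$ composed with each map in Definition 1. For almost every $\lambda$ we obtain

$$\mathrm P\big(|u|<r|\dot f(X)|\big)=O(r).\tag{7}$$

In case (C), the event in (7) forces $|f(X)|\ge1/2$ for small $r$, so it confines $X$ to some cube $[-N,N]^d$. The restriction of P to each of these countably many cubes is tame, and (7) follows again.

By (5) and (7), $\limsup_{r\downarrow0}q_r[1-\zeta_\delta](\sigma\dot f)\le C\sigma^2\delta$, which is (R2). Thus almost every $\lambda$ is regular in all three cases.

#### A.1.4 Proof of Theorem 2

Let $\lambda$ be regular and $M>0$. The function $s\mapsto r^{-1}B_z(rs)$ is $2|L|_1$-Lipschitz. Let $\omega_r(z)$ be the Lipschitz constant of $s\mapsto\mathbf 1_U(x)r^{-1}B_z(rs)$ on $[-M\kappa,M\kappa]$. Then $\omega_r(z)\to0$ as $r\downarrow0$ wherever $\chi_\lambda(z)$ is defined.

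*Part 1.* Take $r=\varepsilon$ and $\Delta=\mathrm Q-\mathrm P$. Then $v$ and $\beta(M)$ are bounded, and $\beta_U(M)\le M\kappa(\mathrm P+\mathrm Q)\omega_r\to0$. So Proposition 8 applies.

*Part 2.* Take $\mathrm P'=\mathrm D_n$ and $r=n^{-1/2}$. Then $\mathbb E\|v\|^2\le|L|_1^2\kappa^2$, and (F5) gives $\mathbb E\beta(M)\le8M\kappa|L|_1$ and $\mathbb E\beta_U(M)\to0$.

Proposition 8 holds, with the same proof, when the bound on $\beta_n(M)$ is any constant $K_1$. Since it holds for all sequences, it has the following uniform form. For all $K,K_1,\eta>0$ there is a $\delta>0$ such that the remainder is at most $\eta r$ whenever $\|v\|\le K$, $\beta(M)\le K_1$, $r\le\delta$ and $\beta_U(M)\le\delta$. Choose first $K$ and then $K_1$ large. Markov's inequality gives the expansion, and the central limit theorem gives the limit law.

*Part 3.* Apply the same moment bounds conditionally to $\mathrm D_n^*-\mathrm D_n$ and take expectations. This shows that the expansion of Part 2 also holds for $\mathrm D_n^*$. Subtracting the two expansions gives
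$$T(\mathrm D_n^*)-T(\mathrm D_n)=(\mathrm D_n^*-\mathrm D_n)\psi+o_P(n^{-1/2}).$$
The bootstrap is consistent for the mean of a bounded random vector (Bickel and Freedman, 1981), and the claim follows.

*Part 4.* By (1), $\mathbb E\|f_{\mathrm D_n,\mu}-f_\mu\|\le|L|_1\kappa/(\mu\sqrt n)$ for every $\mu$. So $\hat\chi$ differs from the corresponding population difference quotient by $O_P(1/(\sqrt n\,s_n))$, uniformly in $(x,y)$. That quotient is bounded and converges P-almost everywhere to $\chi_\lambda$. Hence $\mathrm D_n(\hat\chi-\chi_\lambda)^2\to0$ in probability, and the law of large numbers completes the proof. ∎

### A.2 Proofs for the Results in Section 3

**Proof of Corollaries 5 and 6** Corollary 5 is case (B) or (C), with $\chi_\lambda=-y\dot f_\lambda(x)\mathbf 1_{\{yf_\lambda(x)<1\}}$. In Corollary 6, the first setting satisfies (A) because the derivative of the loss is Lipschitz. The second satisfies (A) with $\Lambda(x)=2\sup_yp(y\mid x)$. The third is case (B). ∎

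To prove Theorem 7 we construct a projection problem in $\ell^2$ and then write it as an SVM. The construction uses the folding device of Ben-Tal and Nemirovski (2001) and the expansion of a parabola in sawtooth functions used by Yarotsky (2017).

#### A.2.1 A Projection Problem

Write $w=(a,b,w_1,w_2,\dots)\in\ell^2$, and put $s_0:=a$ and $s_k:=2^{k/2}w_k+\frac32\,2^{-k}$ for $k\ge1$. Let $\mathcal C$ be the closed convex set defined by

$$s_k\le s_{k-1},\qquad s_k\le2^{1-k}-s_{k-1},\qquad s_k\le2^{1-k}-b\qquad(k\ge1).\tag{8}$$

Let $e:=(0,0,(2^{-k/2})_{k\ge1})$ and $e':=(0,1,0,\dots)$. Let $w(t,\rho)$ minimize $\|w\|^2-\langle te+\rho e',w\rangle$ over $\mathcal C$. As a projection, it is Lipschitz in $(t,\rho)$. Below, $t$ ranges over a compact subset of $(0,\infty)$, $|\rho|$ is small, and the constants $c,C>0$ are uniform in $t$.

Up to a constant, the objective is $a^2+b^2-\rho b+\sum_k\gamma_k(s_k)$, where
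$$\gamma_k(s):=2^{-k}s^2-(t2^{-k}+3\cdot4^{-k})s .$$

*Step 1: the optimal $s_k$.* Put $\sigma_k(a):=\mathrm{dist}(a,2^{1-k}\mathbb Z)$. We claim that for fixed $a\in[0,1]$ and $|b|\le1$, the optimal choice is

$$s_k=\min\{\sigma_k(a),\,2^{1-k}-b\}.\tag{9}$$

Call a continuation of $s_k=x$ greedy if every later term is as large as (8) allows. For $x\in[0,2^{-k}]$, induction shows that its terms are $\min\{\sigma_j(x),2^{1-j}-b\}$; once the third constraint binds, it binds at all later levels. Each such term is constant in $x$, or is 1-Lipschitz with values in $[0,2^{-j}]$.

On $[0,2^{-k}]$ we have $t2^{-k}+4^{-k}\le-\gamma_k'\le t2^{-k}+3\cdot4^{-k}$. Moreover,
$$\sum_{j>k}(t2^{-j}+3\cdot4^{-j})=t2^{-k}+4^{-k}.$$
So $\gamma_k(x)$ plus the cost of the greedy continuation is nonincreasing on $[0,2^{-k}]$. It is also nonincreasing for $x\le0$, where the greedy terms are $\min\{x,2^{1-j}-b\}$.

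Feasibility implies $s_k\le2^{-k}$. Thus, for any feasible sequence, switching to the greedy rule one level earlier never raises the cost. The cost of the greedy continuation of $s_k$ is $O(2^{-k}(1+s_k^2))$, which tends to zero. This proves (9).

*Step 2: the reduced objective.* Let $\pi_m:=\sigma_m(2^{-m}-\sigma_m)$. This is the product of the distances from $a$ to its two neighbors in $2^{-m}\mathbb Z$. From $\pi_{k-1}=\pi_k+2^{-k}\sigma_k$ we get, by telescoping,

$$\sum_{k>m}\gamma_k(\sigma_k(a))=-(t+2^{-m})\pi_m(a).\tag{10}$$

After minimization over the $s_k$, the objective is therefore, up to a constant, the convex function
$$F(a,b)=(t+2)(a-\alpha(t))^2+b^2-\rho b+E(a,b),\qquad\alpha(t):=\frac{t+1}{2t+4}\in\Big(\frac14,\frac12\Big).$$
Here $E$ is the extra cost caused by the second term in (9). Only levels with $2^{-k}<b$ contribute, so $0\le E\le Cb_+^2$.

For $\rho\le0$ the minimizer is $(\alpha(t),\rho/2)$. For $\rho>0$, comparison with the points $(\alpha(t),b')$ gives $\min F\le-c\rho^2$, and so $c\rho\le b\le\rho$ at the minimizer. Using (10) with $t=0$ and $m=0$, we also find

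$$\|w(t,\rho)\|^2=2a^2-a+\mathrm{const}+O(\rho^2).\tag{11}$$

The derivative of $2a^2-a$ at $\alpha(t)$ is $t/(t+2)>0$.

*Step 3: no derivative in $\rho$.* For large $m$, continuity gives a $\rho_m$ of order $2^{-m}$ at which $b=2^{-m}$. By (9) and (10), the corresponding $a$ minimizes
$$(t+2)(a-\alpha(t))^2+(t+2^{-m})\pi_m(a).$$
Suppose that the fractional part of $2^m\alpha(t)$ lies in $[1/8,3/8]$. For a small constant $c$, this convex function then has a positive derivative at $\alpha(t)-c2^{-m}$. Hence $a\le\alpha(t)-c2^{-m}$. Similarly, $a\ge\alpha(t)+c2^{-m}$ if the fractional part lies in $[5/8,7/8]$.

For almost every $t$ both cases occur infinitely often. By (11), $\rho\mapsto\|w(t,\rho)\|^2$ then has no right derivative at $0$.

*Step 4: a region on which $a$ is constant.* Fix $t_0$ and a small $r>0$. Choose $m$ with $2r\le2^{-m}<4r$, and let $a^*$ be a point of $2^{-m}\mathbb Z$ nearest to $\alpha(t_0)$. For $\rho\in[r,2r]$, the minimizer has $2^{-j}\le b<2^{1-j}$ for some $j\ge m$, and $2^{-j}\ge cr$.

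Since $\sigma_k(a^*)=0$ for $k>m$, (9) and (10) give $E(a,b)=(t+2^{-j})\pi_j(a)+\mathrm{const}$ for $a$ near $a^*$. The one-sided slopes of $\pi_j$ at $a^*$ are $\pm2^{-j}$. After decreasing $c$, we conclude that

$$a=a^*\quad\text{whenever}\quad\rho\in[r,2r]\ \text{ and }\ |\alpha(t)-a^*|\le cr.\tag{12}$$

*Step 5: exact penalties.* Write the constraints (8) as $\ell_i(w)\le0$, where $\ell_i$ is the left side minus the right side and has level $k(i)=\lceil i/3\rceil$. Then $\|\nabla\ell_i\|=O(2^{k(i)/2})$. We claim that $w^*=w(t,\rho)$ remains the minimizer if the constraints are replaced by the penalty $M_0\sum_i2^{-k(i)}\ell_i(w)_+$, for any $M_0\ge2(t+4)$.

Let $\Lambda^*$ be the derivative of the quadratic objective at $w^*$. Then $\Lambda^*(w'-w^*)\ge0$ for $w'\in\mathcal C$, and the coefficient of $s_k$ in $\Lambda^*$ has modulus at most $(t+4)2^{-k}$.

Let $w$ differ from $w^*$ in finitely many coordinates. Lower $s_1,s_2,\dots$ successively, just enough to satisfy (8). This gives a point $w'\in\mathcal C$ with $0\le s_k-s_k'\le\sum_{k(i)\le k}\ell_i(w)_+$. Hence
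$$\Lambda^*(w-w^*)\ge\Lambda^*(w-w')\ge-2(t+4)\sum_i2^{-k(i)}\ell_i(w)_+ .$$
Convexity, continuity and the density of such $w$ prove the claim.

#### A.2.2 Proof of Theorem 7

*The observations.* Put $\tau=0$ for the hinge and ε-insensitive losses, and let $M_1:=4+8\max I$. We will choose a large $\Gamma$, then a large $c_0$, and finally a small $\eta$.

There are countably many types of observations, each with an affine function $A$ on $\ell^2$.

- Constraint type $i$ has probability $p_i$ proportional to $i^{-2}$, and $A=\eta M_12^{-k(i)}\ell_i/p_i$.
- Four noise types have a common probability $p$, and $A(w)=\eta(\langle v_0-\Gamma\tilde e,w\rangle+c_0)/(1-\tau)$ with $\tilde e=e,-e,e',-e'$.

These types have total probability $1/6$. The vector $v_0$ is defined by $4pv_0-\tau M_1\sum_i2^{-k(i)}\nabla\ell_i=-e$. Fix an open ball containing all the $w(t,\rho)$ considered, and choose $c_0$ so that $A>0$ on it for the noise types.

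We next assign to each type a feature vector $\phi$ and a response, so that its loss on this ball is $A(w)_+-\tau A(w)$.

For the pinball loss take $\phi=\nabla A$ and $y=-A(0)$. For the ε-insensitive loss take $\phi=\nabla A$ and $y=-A(0)-\varepsilon_0$; the second kink is not reached if $\eta$ is small. In both cases the remaining probability goes to a type with $\phi=0$.

For the hinge loss add a coordinate $w_0$, and take $\phi=(1-A(0),-\nabla A)$ and $y=1$. The loss at $w_0=1$ is $A(w)_+$. Add two types with $\phi=(1,0)$: one with $y=1$ and probability $1/2$, and one with $y=-1$ and probability $1/3$.

*The kernel.* Assign to each type an interval in $[0,1]$ whose length is its probability, the intervals having disjoint interiors. Given the type, let $X$ be uniform on the middle half of its interval. The feature vectors converge exponentially fast in $i$, while the lengths decrease only polynomially. Using bump functions, we obtain a bounded $C^\infty$ map $\phi$ on $\mathbb R$ that takes the prescribed value on each middle half.

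Put $k(x,x'):=\eta^{-1}\langle\phi(x),\phi(x')\rangle$. The regularization term is then $\lambda\eta$ times the squared norm of the weight vector.

For the hinge loss, the solution has $w_0=1$ under P and under all type probabilities close to those of P. To see this, minimize over $w$ with $w_0=1$ fixed. For small $\eta$, the constraint and noise types contribute a number in $[-1/4,0]$ to the optimality condition for $w_0$. The negative class and the regularization term contribute about $1/3$. The kink of the type with probability $1/2$ balances their sum.

In all three cases, the regularized risk under P divided by $\eta$ equals, on the ball and up to a constant,
$$\lambda\|w\|^2-\langle e,w\rangle+M_1\sum_i2^{-k(i)}\ell_i(w)_+ .$$
By Step 5 its minimizer is $w(t_0,0)$, where $t_0=1/\lambda$. Also $T_1=\eta\|w\|^2+\mathrm{const}$.

*Part 1.* Obtain Q from P by moving the mass of the noise type $-e'$ to the noise type $e'$. Contamination of size $\varepsilon$ gives the solution $w(t_0,2p\Gamma\varepsilon/\lambda)$. By Step 3, $\mathrm{BIF}(\mathrm Q;T_1,\mathrm P)$ fails to exist for almost every $\lambda\in I$.

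*Part 2.* Let $d_n$ and $d_n'$ be the differences of the empirical frequencies within the two pairs of noise types. Then $\sqrt n\,(d_n,d_n')$ has a nondegenerate normal limit that does not depend on $\Gamma$ or $\lambda$.

Obtain P′ from P by moving mass within each pair so as to reproduce these differences. With probability tending to one, its solution is $w(\hat t,\hat\rho)$, where
$$(\hat t,\hat\rho)=(t_0,0)+r\sqrt n\,(d_n,d_n'),\qquad r:=\Gamma/(\lambda\sqrt n).$$
Put $S_n:=(\|w(\hat t,\hat\rho)\|^2-\|w(t_0,0)\|^2)/r$. By (11) and (12), there are bounded numbers $x_n$ such that $S_n=x_n+O(r)$ with probability at least $c$ for large $n$. The explicit solution for $\hat\rho\le0$ shows that $S_n\ge x_n+1$ with probability at least $c$ as well. The constant $c$ does not depend on $\Gamma$ or on $\lambda\in I$.

Let $\hat w$ be the solution for $\mathrm D_n$. Apply the first inequality in (1) to the problem in $w$, with P′ as the base distribution. The signed measure $\mathrm D_n-\mathrm P'$ gives equal mass to the two members of each noise pair, so the terms containing $\Gamma$ cancel. Writing $\hat p$ for empirical frequencies, we get, with probability tending to one,
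$$\|\hat w-w(\hat t,\hat\rho)\|\le C\sum_ii^22^{-k(i)/2}|\hat p_i-p_i|+C\sum_{\text{noise types}}|\hat p-p| .$$
The right side has expectation at most $Cn^{-1/2}$, with $C$ independent of $\Gamma$ and $\eta$. So for large $n$, outside an event of probability $c/2$, the statistic $(T_1(\mathrm D_n)-T_1(\mathrm P))/(\eta r)$ lies within $C/\Gamma$ of $S_n$.

Let $\Gamma$ be large. Any subsequential limit law of this statistic gives mass at least $c/2$ to an interval of length $O(1/\Gamma)$. It also gives mass at least $c/2$ to a set at distance at least $1/2$ from that interval. A normal law with the first property has standard deviation $O(1/\Gamma)$, and so cannot have the second. This proves Part 2 for $T_1$.

Finally, (1), (2) and (F5) hold for every $\lambda$. They show that $T_2+\lambda T_1$ changes by $O(\varepsilon^2)$ under contamination and by $O_P(1/n)$ under sampling. Both parts therefore carry over to $T_2$. ∎
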